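# Nested Secant Maps and the Deterministic Evaluation Complexity of Numerical Path-Following

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the homotopy $f(x)-tf(x_0)$ of an analytic map has a regular curve of zeros, of length $L$ when measured against a known Lipschitz lower bound for $1/\gamma$. The standard analyses take $O(1+L)$ steps and charge a Jacobian or a divided difference operator to each. We prove that in Banach spaces, for every $m\geqslant1$, the curve can be followed with $O(1+L/m)$ such operators and fewer than $2^{m+1}$ values of $f$ after each one. In $n\geqslant 2$ variables this gives an approximate zero with $O(n+nL/\log n)$ values of $f$ and no derivatives. For $L\geqslant 1$, this order is optimal among deterministic algorithms on complex polynomial systems of unrestricted degree in $n\geqslant9$ variables.

*Key Words:* secant method; approximate zero; robustness; α-theory; homotopy method; derivative-free algorithm; lower bound.

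## 1. INTRODUCTION

Throughout, $E$ and $F$ are Banach spaces over $\mathbb K=\mathbb R$ or $\mathbb C$, and $f\colon E\to F$ is analytic. Where $Df(x)$ is invertible, we use the notation of Smale's α-theory [2, Chap. 8]:

$$N_f(x)=x-Df(x)^{-1}f(x),\qquad \beta(f,x)=\|Df(x)^{-1}f(x)\|,$$

$$\gamma(f,x)=\sup_{k\geqslant2}\left\|\frac{Df(x)^{-1}D^kf(x)}{k!}\right\|^{1/(k-1)}.$$

A point $x$ is an *approximate zero* with associated zero $\zeta$ if all its Newton iterates exist and $\|N_f^k(x)-\zeta\|\leqslant2^{1-2^k}\|x-\zeta\|$.

**N-Gamma Theorem** [2, p. 156]. *If $f(\zeta)=0$, $Df(\zeta)$ is invertible and $\gamma(f,\zeta)\|x-\zeta\|\leqslant(3-\sqrt7)/2$, then $x$ is an approximate zero with associated zero $\zeta$.*

Fix $x_0$ with $b=f(x_0)\neq0$ and put $f_t=f-tb$. We assume that there is a *regular curve*, that is, a continuous path $(\zeta_t)_{0\leqslant t\leqslant1}$ with $\zeta_1=x_0$, $f_t(\zeta_t)=0$ and $Df(\zeta_t)$ invertible. Then $\dot\zeta_t=Df(\zeta_t)^{-1}b$. The problem is to approximate $\zeta_0$.

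Yakoubsohn [16] follows this curve with divided difference operators and secant maps,

$$[y,x]f=\int_0^1Df(x+\tau(y-x))\,d\tau,\qquad S_f(y,x)=x-([y,x]f)^{-1}f(x).$$

Put $\gamma=\max_t\gamma(f,\zeta_t)$, $\beta=\max(1,\max_t\|\dot\zeta_t\|)$ and $\alpha=\beta\gamma$. His Theorem 1.5 states that, under smallness conditions on the steps and on $\|y_i-x_i\|$, the iteration $x_{i+1}=S_{f_{t_{i+1}}}(y_i,x_i)$ produces approximate zeros along the curve and reaches $\beta(f,x_k)\leqslant\varepsilon$ after

$$O\big((1+\alpha)(1+\ln(\beta/\varepsilon))\big)\tag{1.1}$$

steps. Each step forms and inverts a new operator.

Later work replaced maxima along the curve by integrals. Shub [13] and Dedieu, Malajovich and Shub [4] bound the number of Newton steps by the condition length. For the present homotopy, Hauenstein and Liddell [6] bound it by a multiple of the γ-length $\int_0^1\gamma(f,\zeta_t)\|\dot\zeta_t\|\,dt$. This is the best earlier bound of this kind that we know. These methods also use a new Jacobian at each step, and recent certification methods [9] likewise rely on Jacobians along the curve. If only values of $f$ are available, a step in $n$ variables then costs about $n$ evaluations. We show that the amortized cost can be lowered to $O(n/\log n)$, and no further.

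A *gauge* is a 1-Lipschitz function $\rho\colon E\to[0,\infty)$ with $\rho(\zeta_t)>0$ and $\rho(\zeta_t)\gamma(f,\zeta_t)\leqslant1$ for all $t$. We assume that a gauge is given, and we do not count the cost of evaluating it. Put

$$L=\int_0^1\frac{\|\dot\zeta_t\|}{\rho(\zeta_t)}\,dt.$$

There are two basic examples.

(1) The constant $\rho=\min(\beta,1/\gamma)$ uses only the data of [16] and gives $L\leqslant\max(1,\alpha)$.

(2) For nonaffine $f$, take $\rho(x)=1/(5\gamma(f,x))$, extended by $0$ at singular points. Then $L$ is five times the γ-length. The Lipschitz property follows from [2, Proposition 3, p. 160], which implies $1/\gamma(f,y)\geqslant1/\gamma(f,x)-5\|y-x\|$.

Call a map $P\colon F\to E$, not necessarily linear, a *$c$-inverse* of an isomorphism $J\colon E\to F$ if

$$\|P(Jv)-v\|\leqslant c\|v\|\qquad\text{for all }v\in E.$$

For $\rho(x)>0$ put $h=\rho(x)/100$, and define $D_x(0)=0$ and

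$$D_x(v)=\frac{\|v\|}h\Big(f\Big(x+h\frac v{\|v\|}\Big)-f(x)\Big).$$

The *nested secant map* built on $P$ at $x$ is

$$\mathcal N(P,x)\colon w\mapsto P(w)+P\big(w-D_x(P(w))\big).$$

Once $f(x)$ is stored, a call to this map costs two calls to $P$ and one value of $f$. It carries an approximate inverse along the curve without loss of accuracy.

**Theorem 1.1** (Robustness). *Let $\zeta,\zeta'$ be points of the curve with $\|\zeta'-\zeta\|\leqslant\rho(\zeta)/50$, and let $\|x-\zeta'\|\leqslant\rho(\zeta')/400$. If $P$ is a $\frac1{10}$-inverse of $Df(\zeta)$, then $\mathcal N(P,x)$ is a $\frac1{10}$-inverse of $Df(\zeta')$.*

Each level of nesting doubles the cost of a call, so we restart periodically. A *refresh* forms and inverts an operator $\Delta(x,\delta)$ of either of the following types.

(A) Any $[y,x]f$ with $\|y-x\|\leqslant\delta\rho(x)$. This includes $Df(x)$.

(B) When $E=F=\mathbb K^n$ with the Euclidean norm, the forward difference matrix of $f$ at $x$ with increment $\delta\rho(x)/\sqrt n$.

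**NSPF Algorithm** (Nested Secant Path Following).

```
Inputs: f, x_0, a gauge ρ, an integer m ≥ 1, 0 < ε ≤ 1/4.
b = f(x_0);  t_0 = 1;  k = 0
while t_k > 0 do
    if m divides k then P_k = Δ(x_k, 1/400)^(-1)
                   else P_k = N(P_(k-1), x_k)
    t_(k+1) = max(0, t_k − ρ(x_k) / (100 ‖P_k(b)‖))
    x_(k+1) = x_k − P_k(f(x_k) − t_(k+1) b)
    k = k + 1
end
x = x_k;  δ = 1/400
while δ > ε do
    P = Δ(x, δ)^(-1)
    repeat 2^(m+1) − 2 times:  x = x − P(f(x))
    δ = δ^(2^m)
end
Output: x.
```

**Theorem 1.2.** *Put $\Lambda=120L+\log_2\log_2(1/\varepsilon)$. The NSPF algorithm is well defined and has the following properties.*

(1) *The first loop stops after at most $120L+1$ steps, and $\|x_k-\zeta_{t_k}\|\leqslant\rho(\zeta_{t_k})/400$ for every $k$. In particular, $x_k$ is an approximate zero of $f_{t_k}$ with associated zero $\zeta_{t_k}$.*

(2) *The output satisfies $\|x-\zeta_0\|\leqslant\min(\varepsilon,\frac1{400})\rho(\zeta_0)$ and $\beta(f,x)\leqslant2\varepsilon\rho(\zeta_0)$.*

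(3) *There are at most $2+\Lambda/m$ refreshes. Each inverse is applied fewer than $2^{m+1}$ times, and fewer than $2^{m+1}$ values of $f$ are used with it, apart from those needed to form it.*

With the constant gauge, the number (1.1) of operators thus becomes, for small $\varepsilon$,

$$O\Big(1+\frac{\alpha+\ln\ln(\beta/\varepsilon)}m\Big).$$

For $m\geqslant120L+1$, the operator formed at $x_0$ serves for the entire first loop.

**Corollary 1.3.** *Let $E=F=\mathbb K^n$ be Euclidean, $n\geqslant2$, and $m=\lfloor\log_2n\rfloor$. With refreshes of type* (B), *the algorithm uses no derivatives, at most*

$$3n\Big(2+\frac\Lambda{\lfloor\log_2n\rfloor}\Big)$$

*values of $f$, and $O(n^3(1+\Lambda/\ln n))$ arithmetic operations and square roots.*

The second part of the paper gives matching lower bounds. For $a\geqslant1$, let $\mathcal P(n,a)$ be the class of polynomial maps $f\colon\mathbb C^n\to\mathbb C^n$, of any degree, that have a regular curve from $x_0=0$ with

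$$\gamma(f,\zeta_t)\leqslant1,\qquad\|\dot\zeta_t\|\leqslant a\qquad(0\leqslant t\leqslant1).$$

The norm is Hermitian. On this class $\alpha\leqslant a$, and the gauge $\rho=1$ gives $L\leqslant a$.

An algorithm learns about $f$ through *value queries*, which return $f(z)$, and *Jacobian queries*, which return $f(z)$ and $Df(z)$. The points $z\in\mathbb C^n$ are arbitrary and may be chosen adaptively. Answers are exact, and all other computation is free.

**Theorem 1.4.** *There is an absolute constant $C$ with the following property. Suppose that, on every $f\in\mathcal P(n,a)$, a deterministic algorithm makes at most $N$ value queries and $M$ Jacobian queries, and returns a point $z$ that is an approximate zero of $f$ or satisfies $\beta(f,z)\leqslant1$. Then*

$$a\leqslant C\Big(1+M+\frac Nq\Big)\ln(2q)\qquad\text{for every integer }q\text{ with }1\leqslant q\leqslant\frac{n-5}4.$$

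Take $q=2^{m+1}$. If $n\geqslant2^{m+3}+5$, an algorithm with $N\leqslant2^{m+1}(M+1)$ must have $M+1=\Omega(a/m)$. So, when the operators are Jacobians, the trade-off of Theorem 1.2 has the optimal order in $L$ and $m$ throughout this range.

**Corollary 1.5.** *Let $n\geqslant9$ and $a\geqslant1$. Among deterministic algorithms that use only value queries and return a point within $1/6$ of $\zeta_0$ for every $f\in\mathcal P(n,a)$, the least worst-case number of queries is*

$$\Theta\Big(n+\frac{na}{\ln n}\Big),$$

*with absolute constants.*

We prove no lower bound for randomized algorithms, for systems of fixed degree, for queries $[y,x]f$ with $y\neq x$, or for the term in $\varepsilon$.

Several ingredients are classical. For linear $P$, and with $D_x$ replaced by $J=Df(x)$, the nested map is the Newton–Schulz update $2P-PJP$. Ulm [14] used it for nonlinear equations, a divided difference version appears in [1], and Pan [11, Chap. 6] uses it along matrix homotopies. Here the update is never formed as an operator. It is evaluated recursively, like a multigrid W-cycle, with the directional differences of Jacobian-free methods [8].

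The second loop is Shamanskii's method [12]. Its gain of a factor $\log n$ near a zero is known; see Brent [3]. Theorem 1.2 obtains this gain along the whole curve. Periodic reuse of derivatives is also studied in optimization [5]. Vladu [15] follows central paths with about $\sqrt n$ gradients per standard Newton step, up to logarithms, assuming convexity and a Frobenius norm condition on the variation of the Hessian. Theorem 1.4 rules out such a saving under a bound on $\gamma$ alone.

Our lower bound borrows the resisting oracle for linear systems from Nemirovsky [10], and the idea of a hidden path from Hirsch, Papadimitriou and Vavasis [7]. The additional difficulty is to join many hard linear systems into one analytic map whose exact values do not disclose the later systems.

## 2. POINT ESTIMATES

In this section $\zeta$ is a point of the curve, $J=Df(\zeta)$ and $\rho=\rho(\zeta)$. We use freely the identity $f(y)-f(x)=([y,x]f)(y-x)$ and the Neumann series.

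**Lemma 2.1.** *Let $0\leqslant\sigma\leqslant1/50$, and let $x,y$ be within $\sigma\rho$ of $\zeta$. Then*

(1) $\|J^{-1}[y,x]f-I\|\leqslant2.1\,\sigma<1/20$,

(2) $\|J^{-1}([y,x]f-Df(x))\|\leqslant1.1\,\|y-x\|/\rho$.

*Proof.* Since $\gamma(f,\zeta)\leqslant1/\rho$, the Taylor series at $\zeta$ gives, for $\|z-\zeta\|\leqslant\sigma\rho$,

$$\|J^{-1}Df(z)-I\|\leqslant\frac1{(1-\sigma)^2}-1\leqslant2.1\,\sigma,\qquad\|J^{-1}D^2f(z)\|\leqslant\frac2{\rho(1-\sigma)^3}\leqslant\frac{2.2}\rho.$$

Integrate along the segment from $x$ to $y$. ∎

**Lemma 2.2.** *If $0<\delta\leqslant1/400$ and $\|x-\zeta\|\leqslant\delta\rho$, then $\|J^{-1}\Delta(x,\delta)-I\|\leqslant5\delta$. In particular, $\Delta(x,\delta)^{-1}$ exists and is a $\frac1{10}$-inverse of $J$.*

*Proof.* We have $\rho(x)\leqslant(1+\delta)\rho$, so every point involved lies within $2.01\,\delta\rho$ of $\zeta$. For type (A), apply Lemma 2.1(1).

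For type (B), let $h$ be the increment. The column of $\Delta$ belonging to a coordinate vector $v$ is $([x+hv,x]f)v$. By Lemma 2.1(2), every column of $J^{-1}(\Delta-Df(x))$ has norm at most $1.1h/\rho$. This matrix therefore has norm at most $1.1\sqrt n\,h/\rho\leqslant1.2\,\delta$. Also $\|J^{-1}Df(x)-I\|\leqslant2.1\,\delta$.

In both cases $\|\Delta^{-1}J-I\|\leqslant5\delta/(1-5\delta)<1/10$. ∎

## 3. CONTRACTION AND ROBUSTNESS FOR NESTED SECANT MAPS

**Lemma 3.1.** *Let $J\colon E\to F$ be an isomorphism.*

(1) *If $P$ is a $\frac1{10}$-inverse of $J$, and $J'$ is linear with $\|J^{-1}J'-I\|\leqslant1/20$, then $P$ is a $0.155$-inverse of $J'$.*

(2) *Let $P$ be a $0.155$-inverse of $J$, and let $D\colon E\to F$ be any map with $\|J^{-1}D(v)-v\|\leqslant\|v\|/20$ for all $v$. Then $w\mapsto P(w)+P(w-D(P(w)))$ is a $\frac1{10}$-inverse of $J$.*

*Proof.* (1) With $v'=J^{-1}J'v$,

$$\|P(J'v)-v\|\leqslant\|P(Jv')-v'\|+\|v'-v\|\leqslant(0.105+0.05)\|v\|.$$

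(2) Put $v_1=P(Jv)$, $\xi=J^{-1}D(v_1)-v_1$ and $v_2=v-v_1-\xi$. Then

$$\|\xi\|\leqslant0.058\|v\|,\qquad\|v_2\|\leqslant0.213\|v\|,\qquad Jv-D(v_1)=Jv_2.$$

The error of the new map at $Jv$ is

$$v_1+P(Jv_2)-v=(P(Jv_2)-v_2)-\xi.$$

Its norm is at most $(0.155\cdot0.213+0.058)\|v\|\leqslant\|v\|/10$. ∎

*Proof of Theorem 1.1.* By Lemma 2.1(1) at $\zeta$ and Lemma 3.1(1), $P$ is a $0.155$-inverse of $Df(\zeta')$. For $v\neq0$ we have $D_x(v)=([y,x]f)v$, where $\|y-x\|=\rho(x)/100$. Both $x$ and $y$ lie within $\rho(\zeta')/50$ of $\zeta'$. By Lemma 2.1(1) at $\zeta'$, the map $D_x$ satisfies the hypothesis of Lemma 3.1(2) with $J=Df(\zeta')$. ∎

## 4. NUMERICAL PATH-FOLLOWING USING NESTED SECANT MAPS

*Proof of Theorem 1.2.* (1) Write $\rho_k=\rho(\zeta_{t_k})$ and $J_k=Df(\zeta_{t_k})$. We prove by induction that $\|x_k-\zeta_{t_k}\|\leqslant\rho_k/400$ and, if $t_k>0$, that $P_k$ is a $\frac1{10}$-inverse of $J_k$. For $k=0$ this follows from Lemma 2.2.

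Assume both statements for some $k$ with $t_k>0$. Put $v=J_k^{-1}b\neq0$ and $\tau=\rho(x_k)/(100\|P_k(b)\|)$. We have

$$0.9\|v\|\leqslant\|P_k(b)\|\leqslant1.1\|v\|,\qquad|\rho(x_k)-\rho_k|\leqslant\rho_k/400,$$

and hence

$$0.009\,\rho_k\leqslant\tau\|v\|\leqslant0.0112\,\rho_k.$$

As long as $\zeta_t$ is within $\rho_k/50$ of $\zeta_{t_k}$, Lemma 2.1(1) and the identity $v=J_k^{-1}Df(\zeta_t)\dot\zeta_t$ give

$$\|v\|/1.05\leqslant\|\dot\zeta_t\|\leqslant\|v\|/0.95.$$

Now $t_k-t_{k+1}\leqslant\tau$ and $0.0112/0.95<0.012<1/50$. By continuity, the arc over $[t_{k+1},t_k]$ stays in that ball and has length at most $0.012\,\rho_k$. On this arc, $0.988\,\rho_k\leqslant\rho(\zeta_t)\leqslant1.012\,\rho_k$.

Put $v'=x_k-\zeta_{t_{k+1}}$, so that $\|v'\|\leqslant0.0145\,\rho_k$ and

$$f(x_k)-t_{k+1}b=([x_k,\zeta_{t_{k+1}}]f)v'.$$

By Lemmas 2.1(1) and 3.1(1), $P_k$ is a $0.155$-inverse of this divided difference. Therefore

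$$\|x_{k+1}-\zeta_{t_{k+1}}\|\leqslant0.155\|v'\|\leqslant0.00225\,\rho_k\leqslant\rho_{k+1}/400.$$

The statement on $P_{k+1}$ follows from Lemma 2.2 at a refresh, and from Theorem 1.1 otherwise. This completes the induction.

If $t_{k+1}>0$, then $t_k-t_{k+1}=\tau$, and the step contributes at least

$$\frac{0.009}{1.05\cdot1.012}>\frac1{120}$$

to $L$. So the number $K$ of steps satisfies $K-1\leqslant120L$. The N-Gamma Theorem gives the last assertion of (1).

(2) Write $\rho=\rho(\zeta_0)$. Suppose that a round of the second loop starts with $\|x-\zeta_0\|\leqslant\delta\rho$, and let $\Delta=\Delta(x,\delta)$. For $\|z-\zeta_0\|\leqslant\delta\rho$,

$$z-\Delta^{-1}f(z)-\zeta_0=\Delta^{-1}(\Delta-[z,\zeta_0]f)(z-\zeta_0).$$

By Lemmas 2.1 and 2.2, the operator on the right has norm at most $7.1\,\delta/(1-5\delta)\leqslant\sqrt\delta$. After $2^{m+1}-2$ iterations the error is thus at most $\delta^{2^m}\rho$. This proves the bound on $\|x-\zeta_0\|$. By Lemma 2.1(1),

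$$\beta(f,x)=\|Df(x)^{-1}([x,\zeta_0]f)(x-\zeta_0)\|\leqslant2\|x-\zeta_0\|.$$

(3) The first loop has $\lceil K/m\rceil\leqslant1+120L/m$ refreshes. After $j$ rounds of the second loop, $\delta\leqslant2^{-2^{mj}}$. That loop therefore has at most $1+m^{-1}\log_2\log_2(1/\varepsilon)$ refreshes, and its other costs can be read from the algorithm.

Let $j$ be the remainder of $k$ modulo $m$. By induction on $j$, a call to $P_k$ uses at most $2^j-1$ new values of $f$ and applies the stored inverse $2^j$ times. Step $k$ evaluates $f(x_k)$ and calls $P_k$ twice. Summing over $0\leqslant j<m$ gives fewer than $2^{m+1}$ values and fewer than $2^{m+1}$ applications. ∎

*Proof of Corollary 1.3.* A refresh needs $n$ values besides $f(x)$, and $O(n^3)$ operations. It is followed by fewer than $2^{m+1}\leqslant2n$ values, at most as many matrix–vector products, and $O(n)$ vector operations. ∎

*Remark.* Evaluation errors do not accumulate through the nesting. Suppose that $b$ and the refreshes are exact, while every other value in the first loop that is taken at $x_k$, or within $D_{x_k}$, has an error $\xi$ with $\|J_k^{-1}\xi\|\leqslant10^{-5}\rho_k$. The relative error of $D_{x_k}$ is then at most $0.042+0.003<1/20$. The bound $0.00225\,\rho_k$ above grows by at most $1.1\cdot10^{-5}\rho_k$. Hence Theorem 1.2(1) still holds.

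## 5. A FAMILY OF HARD SYSTEMS

Fix integers $q,\Phi\geqslant1$ and $n\geqslant4q+5$, and put

$$\ell=4\ln(24q),\quad\eta=4e^{-\ell/2}=\frac1{144q^2},\quad\theta=1-\frac1{6q},\quad\kappa=\frac{10}{\sqrt q},\quad T=4\Phi\ell.$$

Write a point of $\mathbb C^n$ as $z=(s,u)$, with $s\in\mathbb C$ and $u=(x,y)\in\mathbb C^{3q+2}\times\mathbb C^d$. Here $d=n-3q-3\geqslant q+2$. Let $\Sigma$ be the strip $|\operatorname{Im}s|<\pi/2$, and define the *cells*

$$I_i=\{s:|\operatorname{Im}s|\leqslant1,\ (i-1)\ell<\operatorname{Re}s\leqslant i\ell\},\qquad i\in\mathbb Z.$$

We first construct *switches*: functions that pass from $0$ to $1$ across one cell and vanish at prescribed earlier points. The length $\ell$ that they need accounts for the logarithm in Theorem 1.4.

**Lemma 5.1.** *Let $k\geqslant1$. For $0\leqslant j<k$, let $S_j\subset\Sigma$ consist of at most $q$ points of real part at most $j\ell$. There is a holomorphic function $\varphi_k$ on $\Sigma$, with $|\varphi_k|<1$, that vanishes to order at least two on $S=\bigcup S_j$ and satisfies, for $s\in I_i$,*

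$$|\varphi_k(s)|\leqslant e^{-(k-i-1/2)\ell}\quad(i<k),\qquad|1-\varphi_k(s)|\leqslant2e^{-(i-k-1/2)\ell}\quad(i>k).$$

*Proof.* Put $c=(k-\frac12)\ell$ and

$$\varphi_k(s)=\frac{e^s}{e^s+e^c}\prod_{\sigma\in S}\left(\frac{e^s-e^\sigma}{e^s+e^{\bar\sigma}}\right)^2.$$

The exponential maps $\Sigma$ into the right half-plane, so every fraction has modulus less than $1$. The first fraction has modulus at most $e^{\operatorname{Re}s-c}$, which gives the first estimate. It differs from $1$ by at most $e^{c-\operatorname{Re}s}$.

For $|\operatorname{Im}s|\leqslant1$, the fraction indexed by $\sigma$ differs from $1$ by at most

$$\frac{2\operatorname{Re}e^\sigma}{\operatorname{Re}e^s}\leqslant4e^{\operatorname{Re}\sigma-\operatorname{Re}s}.$$

Also $\sum_{\sigma\in S}e^{\operatorname{Re}\sigma}\leqslant2qe^{(k-1)\ell}$. Since $|1-\prod a_j|\leqslant\sum|1-a_j|$ when all $|a_j|\leqslant1$,

$$|1-\varphi_k(s)|\leqslant(1+16qe^{-\ell/2})e^{c-\operatorname{Re}s}\leqslant2e^{c-\operatorname{Re}s}.$$

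This gives the second estimate. ∎

Summing two geometric series, any family of switches satisfies

$$\sum_{k>i}|\varphi_k(s)|+\sum_{k<i}|1-\varphi_k(s)|\leqslant\eta\qquad(s\in I_i).\tag{5.1}$$

A system of our family is specified by the following data.

(1) Switches $\varphi_1,\dots,\varphi_{4\Phi}$, all vanishing at $0$.

(2) A set of *active* indices in $\{1,\dots,4\Phi-3\}$, any two of which differ by at least $3$.

(3) For each active $k$, orthonormal vectors $e_0,\dots,e_{2q}$ in $\mathbb C^{3q+2}$, depending on $k$.

(4) For each inactive $k\in\{1,\dots,4\Phi\}$, a vector $w_k\in\mathbb C^d$ with $\|w_k\|\leqslant24$.

For active $k$, put $Q_kv=\sum_{i<2q}\langle v,e_i\rangle e_{i+1}$. Then $\|Q_k\|=1$ and $Q_k^{2q+1}=0$. Define

$$X_k(\nu)=\kappa\nu(I-\nu Q_k)^{-1}e_0=\kappa\sum_{i=0}^{2q}\nu^{i+1}e_i,\qquad\mu_k=\varphi_k\,\frac{\theta-\theta\varphi_{k+1}}{1-\theta^2\varphi_{k+1}}.$$

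At all other indices, $X_k$ is zero. Similarly, $w_k$ is zero wherever (4) does not define it. Set

$$A=\prod_{k\text{ active}}(I-\mu_kQ_k),\qquad p=\sum_kX_k(\theta\varphi_k),\qquad r=\sum_k\varphi_kw_k,$$

where the factors of $A$ are ordered by increasing $k$. With $\chi=(p,r)$, the system and its *tube* are

$$g(s,x,y)=\big(s-T,\ A(s)(x-p(s)),\ y-r(s)\big),$$

$$\mathcal T=\{(s,u):|\operatorname{Im}s|\leqslant1,\ -1\leqslant\operatorname{Re}s\leqslant T+1,\ \|u-\chi(s)\|\leqslant1\}.$$

Across an active cell, $p$ moves by the solution of a linear system. Across the next cell, $A$ returns close to the identity. The component $r$ will steer the curve around earlier queries.

**Lemma 5.2.** (1) *For $s\in I_i$, the point $\chi(s)$ is within distance $1$ of*

$$\sum_{k<i}(X_k(\theta),w_k)+\big(X_i(\theta\varphi_i(s)),\varphi_i(s)w_i\big),$$

*where the last term is zero if $i\notin\{1,\dots,4\Phi\}$.*

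(2) *The points $\zeta_t=(s,\chi(s))$, $s=(1-t)T$, form a regular curve of $g$ from $0$, with $\|\dot\zeta_t\|\leqslant75T$. The closed ball of radius $1/75$ about $\zeta_t$ lies in $\mathcal T$, and on this ball*

$$\|Dg(\zeta_t)^{-1}(g(z)-g(\zeta_t))\|\leqslant16.$$

*Proof.* (1) For each $k$, at least one of $X_k$ and $w_k$ is zero. On the closed unit disc, the map $\nu\mapsto(X_k(\theta\nu),\nu w_k)$ vanishes at $0$, has norm at most $24$, and is $54q$-Lipschitz. By (5.1), the error is at most $54q\eta<1$.

(2) Let $s$ be real. The disc $|s'-s|\leqslant1$ lies in a union $I_i\cup I_{i+1}$. By (1), $\|\chi(s')-\chi(s)\|\leqslant25+24+25=74$ on this disc. The Schwarz lemma gives

$$\|\chi(s')-\chi(s)\|\leqslant74|s'-s|,\qquad\|\chi'(s)\|\leqslant74.\tag{5.2}$$

We next show that $A(s)$ is invertible and that, on the same disc,

$$\|A(s)^{-1}A(s')\|\leqslant15.\tag{5.3}$$

The fraction in $\mu_k$ is the image of $\theta\varphi_{k+1}$ under an automorphism of the unit disc. Hence $|\mu_k|\leqslant|\varphi_k|<1$ on $\Sigma$. Also $|\mu_k|\leqslant6q|1-\varphi_{k+1}|$.

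At most one of $i-1,i,i+1$ is active. Let $A_*=I-\mu Q$ be the corresponding factor of $A$, with $\mu=0$ if there is none. By (5.1), the moduli of the remaining $\mu_k$ sum to at most $6q\eta$ on $I_i\cup I_{i+1}$. There we have

$$\|A-A_*\|\leqslant2(e^{6q\eta}-1)\leqslant24q\eta,\qquad\|A_*^{-1}\|\leqslant2q+1\leqslant3q.$$

So $A=A_*(I+G)$ with $\|G\|\leqslant72q^2\eta=1/2$.

The Schwarz–Pick lemma, applied on the disc of radius $\pi/2$ about $s$, gives

$$|\mu(s')-\mu(s)|\leqslant\tfrac23\big|1-\overline{\mu(s)}\mu(s')\big|\leqslant\tfrac23\big(1-|\mu(s)|^2+|\mu(s')-\mu(s)|\big).$$

Thus $|\mu(s')-\mu(s)|\leqslant4(1-|\mu(s)|)$. Since $\|A_*(s)^{-1}\|\leqslant1/(1-|\mu(s)|)$, it follows that $\|A_*(s)^{-1}A_*(s')\|\leqslant5$. This proves (5.3), with $15=2\cdot5\cdot\frac32$.

All switches vanish at $0$, so $\zeta_1=0$ and $g(\zeta_t)=(-tT,0)=tg(0)$. With $\hat A=\operatorname{diag}(A,I)$,

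$$Dg(\zeta_t)^{-1}(\sigma,v)=\big(\sigma,\ \sigma\chi'(s)+\hat A(s)^{-1}v\big).$$

The bound on $\dot\zeta_t$ follows from (5.2). If $z=(s',u)$ is within $1/75$ of $\zeta_t$, then (5.2) gives $\|u-\chi(s')\|\leqslant1$, so $z\in\mathcal T$. Finally,

$$g(z)-g(\zeta_t)=\big(s'-s,\ \hat A(s')(u-\chi(s'))\big).$$

By (5.2) and (5.3), the required norm is at most $75|s'-s|+15\leqslant16$. ∎

The *jet* of a map at a point will mean its value and its Jacobian there.

**Lemma 5.3.** *Let $Z\subset\mathbb C^n$ be a finite set containing $0$. Prescribe the jet of $g$ at each point of $Z\cap\mathcal T$, and an arbitrary jet at each point of $Z\setminus\mathcal T$. There is a polynomial map $f$ with these jets that has a regular curve $\tilde\zeta_t$ from $0$ satisfying*

$$\gamma(f,\tilde\zeta_t)\leqslant C_1:=17\cdot300^2,\qquad\Big\|\frac{d\tilde\zeta_t}{dt}\Big\|\leqslant76T.\tag{5.4}$$

*Proof.* We first show that polynomials with the prescribed jets approximate $g$ uniformly on $\mathcal T$. The map $g$ is affine in $u$, with coefficients holomorphic in $\Sigma$. By Runge's theorem, it is a locally uniform limit of polynomials on $\Sigma\times\mathbb C^{n-1}$. Their jets on $Z\cap\mathcal T$ converge to those of $g$. They can be made exact by adding Hermite interpolation polynomials of fixed degree that tend to zero.

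For each $z=(s,u)\in Z\setminus\mathcal T$, there is a scalar polynomial $h$ with $h(z)=1>\max_{\mathcal T}|h|$. There are two cases.

- If $s$ is outside the rectangle defining $\mathcal T$, some closed disc contains the rectangle and excludes $s$. An affine function of the first coordinate then suffices.
- Otherwise $\|u-\chi(s)\|>1$. Take a multiple of $(s',u')\mapsto\langle u'-\tilde\chi(s'),u-\chi(s)\rangle$, where $\tilde\chi$ is a polynomial sufficiently close to $\chi$ on the rectangle.

Any required change of the jet at $z$ can be made by adding $h^jH_j$. Here $H_j$ is a Hermite interpolation polynomial of fixed degree, with zero jet on $Z\setminus\{z\}$ and coefficients of size $O(j)$. This correction tends to zero on $\mathcal T$ as $j\to\infty$. The approximation statement follows.

Let $f$ tend to $g$ in this way. The derivatives converge on compact subsets of the interior of $\mathcal T$, and $f(0)=g(0)$. By Lemma 5.2 and the implicit function theorem, $f$ eventually has a regular curve $\tilde\zeta_t$ from $0$. This curve and its derivative converge uniformly to $\zeta_t$ and $\dot\zeta_t$.

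For $f$ close enough to $g$, the speed is therefore at most $76T$, and

$$\|Df(\tilde\zeta_t)^{-1}(f(z)-f(\tilde\zeta_t))\|\leqslant17\qquad\text{for }\|z-\tilde\zeta_t\|\leqslant1/100.$$

By Cauchy's inequalities and the polarization bound $k^k/k!\leqslant3^k$,

$$\|Df(\tilde\zeta_t)^{-1}D^kf(\tilde\zeta_t)\|/k!\leqslant17\cdot300^k.$$

This gives (5.4). ∎

## 6. LOWER BOUNDS FOR NUMERICAL PATH-FOLLOWING

*Proof of Theorem 1.4.* Take $\Phi=M+2+\lfloor N/q\rfloor$ in Section 5. We derive a contradiction from $a\geqslant76C_1T$. This suffices, because $T=16\Phi\ln(24q)$.

If $f$ satisfies (5.4), then $z\mapsto f(z/C_1)$ belongs to $\mathcal P(n,a)$. This change of scale preserves the query model, commutes with Newton's map, and multiplies $\beta(f,z)$ by $C_1$. We may therefore assume that the algorithm succeeds on every polynomial map satisfying (5.4). We may also assume that it stops within its budget on every sequence of answers, by assigning the output $0$ whenever it would fail to do so.

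Extend the algorithm by a Jacobian query at its output $z_*$. If that Jacobian is invertible, add one more at $N_f(z_*)$.

We answer the queries in *phases*. A phase ends with its $q$th query or its first Jacobian query, whichever comes first. There are thus at most $\Phi$ phases. Each phase has an index $k$, and these indices will be the active ones. We say that a point of $\mathbb C^n$ lies *over* a cell if its first coordinate belongs to that cell.

During the phase of index $k$, a query point is *rejected* if it was rejected before, or if it does not lie over $\bigcup_{i\leqslant k}I_i$. Otherwise it is *accepted*. An index $k$ is *clear* if, for every $i\geqslant1$, at most $qi$ points rejected so far lie over $I_{k+1}\cup\dots\cup I_{k+i}$.

When the phase of index $k$ starts, $k$ will be clear, and all data of smaller index will have been chosen, together with $\varphi_k$. The first phase has index $1$, with $\varphi_1$ given by Lemma 5.1 for $S_0=\{0\}$. Each phase consists of the four steps below.

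*Step 1: The answers.* At rejected points, answer according to the map $(s,u)\mapsto(s-T,u^0)$, where $u^0$ is a fixed unit vector. Its Jacobian is singular.

Let $A^-,p^-,r^-$ be the parts of $A,p,r$ with indices less than $k$. These are already determined. At accepted points, answer according to

$$g_k(s,x,y)=\Big(s-T,\ A^-\big[(I-\theta\varphi_kQ_k)(x-p^-)-\kappa\theta\varphi_ke_0\big],\ y-r^-\Big).$$

The vectors $e_i$ of this phase are chosen gradually, starting from any unit vector $e_0$. For the $j$th query, put $v_j=x-p^-(s)$ if it is accepted, and $v_j=0$ if it is rejected. Choose a unit vector $e_j$ orthogonal to $e_0,\dots,e_{j-1},v_1,\dots,v_j$. All later $e_i$ will also be orthogonal to $v_j$, so

$$Q_kv_j=\sum_{i<j}\langle v_j,e_i\rangle e_{i+1}.$$

This determines the value of $g_k$ at an accepted query.

If the phase has fewer than $q$ queries, continue up to $e_q$ with $v_j=0$. A Jacobian query ends the phase, and it is answered after Step 2, when $Q_k$ is fully known.

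*Step 2: The hidden part of the solution.* The orthogonal complement $V$ of $e_0,\dots,e_q,v_1,\dots,v_q$ has dimension at least $q+1$. Any orthonormal vectors $e_{q+1},\dots,e_{2q}$ in $V$ are consistent with the answers given. Their contribution to $X_k(\theta)$ has a fixed norm

$$R\geqslant\kappa\sqrt q\,\theta^{2q+1}\geqslant5.$$

By applying a unitary map of $V$, we can make this contribution any vector of $V$ of norm $R$.

Consider the candidates $\pm Rv$, where $v$ runs through an orthonormal basis of $V$. There are at least $2q+2$ of them, with mutual distances greater than $6$. Since $k$ was clear, at most $2q$ rejected points now lie over $I_{k+1}$. Each excludes at most one candidate from the following requirement, which we can therefore meet:

$$\Big\|x-\sum_{j\leqslant k}X_j(\theta)\Big\|>3\quad\text{for every rejected }(s,x,y)\text{ over }I_{k+1}.\tag{6.1}$$

*Step 3: The next index.* If the extended algorithm has stopped, put $k^+=4\Phi+1$. Otherwise start from $j=k+3$. While $j$ is not clear, choose $i$ such that more than $qi$ rejected points lie over $I_{j+1}\cup\dots\cup I_{j+i}$, and replace $j$ by $j+i$. The final value of $j$ is the index $k^+$ of the next phase.

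The runs of cells skipped in this way are pairwise disjoint over the whole construction. Their total length is thus at most the number of rejected points divided by $q$. At most $q(l-1)$ points are rejected before the $l$th phase, so its index is at most

$$1+3(l-1)+(l-1)\leqslant4\Phi-3.$$

*Step 4: Avoiding the other rejected points.* We choose $w\in\mathbb C^d$ with $\|w\|=12$ such that, for every $i\geqslant2$ and every rejected $(s,x,y)$ over $I_{k+i}$,

$$\operatorname{dist}\Big(w,\ \mathbb C\Big(y-\sum_{j\leqslant k}w_j\Big)\Big)>\frac3{i-1}.\tag{6.2}$$

To see that this is possible, take $w$ uniformly at random. A uniform unit vector of $\mathbb C^d$ is within $\delta\leqslant1$ of a given complex line with probability $\delta^{2d-2}$. At most $q(i+1)$ rejected points lie over $I_{k+i}$, and $d\geqslant q+2$. The probability that (6.2) fails is therefore at most

$$\sum_{i\geqslant2}q(i+1)\big(4(i-1)\big)^{-2q-2}\leqslant3q\,16^{-q-1}\sum_{j\geqslant1}j^{-3}<1.$$

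Put $w_{k+1}=2w$, and $w_j=w$ for $k+1<j<k^+$. Finally, define the switches with indices from $k+1$ to $\min(k^+,4\Phi)$ by Lemma 5.1. For $j\geqslant1$, take $S_j$ to be the set of first coordinates accepted in the phase of index $j$, or the empty set if $j$ is inactive.

At the end we have a system $g$ of the family of Section 5. We check two properties.

*The answers at accepted points agree with $g$.* The formula for $g$ depends holomorphically on the numbers $\varphi_j(s)$ with $j>k$. When these are set to zero it reduces to $g_k$, because

$$(I-\nu Q_k)X_k(\nu)=\kappa\nu e_0.$$

These switches vanish to second order at the first coordinates accepted in phase $k$. So $g$ and $g_k$ have the same jet at every point accepted in that phase.

*Rejected points lie outside $\mathcal T$.* It suffices to consider a rejected point $(s,x,y)$ over a cell $I_j$ with $j\leqslant4\Phi+1$. It was first rejected in a phase of index less than $j$. Let $k$ be the largest active index less than $j$, and write $j=k+i$. Then $j\leqslant k^+$, and the point had been rejected by the end of phase $k$.

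If $i=1$, then $X_j=0$. Lemma 5.2(1) and (6.1) give $\|x-p(s)\|>2$.

If $i\geqslant2$, Lemma 5.2(1) places $r(s)$ within $1$ of $\sum_{l\leqslant k}w_l+\lambda w$. Here $\lambda=i+\varphi_j(s)$ when $j<k^+$, and $\lambda=i$ when $j=k^+$. In both cases $|\lambda|\geqslant i-1$, so (6.2) gives

$$\Big\|y-\sum_{l\leqslant k}w_l-\lambda w\Big\|>3.$$

Hence $\|y-r(s)\|>2$. In either case the point is outside $\mathcal T$.

No point is both accepted and rejected. Lemma 5.3 now provides a polynomial map $f$ that satisfies (5.4) and agrees with every answer. On this map the algorithm returns $z_*$.

If $Df(z_*)$ is singular, the algorithm has failed. Otherwise $z_*$ was accepted, so its first coordinate has real part at most $T-3\ell$. In every answer, the first component is $s-T$ and its differential is $ds$. Thus $N_f(z_*)$ has first coordinate $T$, and $\beta(f,z_*)\geqslant3\ell>1$.

Moreover, the query at $N_f(z_*)$ was rejected, so $Df$ is singular there. The Newton sequence of $z_*$ is not defined, and $z_*$ is not an approximate zero. This is the required contradiction. ∎

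*Proof of Corollary 1.5.* The upper bound is Corollary 1.3 with $\rho=1$ and $\varepsilon=1/6$.

For the lower bound, suppose that $N$ values suffice. Since $1/6<(3-\sqrt7)/2$, the output is an approximate zero. Apply Theorem 1.4 with $M=0$ and $q=\lfloor(n-5)/4\rfloor\geqslant n/12$. This gives

$$N\geqslant\frac{na}{12C\ln n}-n.\tag{6.3}$$

We also have $N\geqslant n$. To see this, fix a unit vector $v$ and consider $f(z)=Uz-v$ with $U$ unitary. This map belongs to $\mathcal P(n,a)$, with $\zeta_0=U^{-1}v$. Answer up to $n-1$ queries by extending $U$ isometrically to their span $W$, with values in $v^\perp$. If $v'$ is a unit vector orthogonal to $W$, both $\zeta_0=v'$ and $\zeta_0=-v'$ are consistent with the answers. No output is within $1/6$ of both.

Together with (6.3), the bound $N\geqslant n$ gives $N=\Omega(n+na/\ln n)$. ∎

## REFERENCES

1. S. Amat, M. Grau-Sánchez, M. A. Hernández-Verón, and M. J. Rubio, On a Moser–Steffensen type method for nonlinear systems of equations, *Mediterr. J. Math.* **13** (2016).
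2. L. Blum, F. Cucker, M. Shub, and S. Smale, "Complexity and Real Computation," Springer-Verlag, New York, 1998.
3. R. P. Brent, Some efficient algorithms for solving systems of nonlinear equations, *SIAM J. Numer. Anal.* **10** (1973), 327–344.
4. J.-P. Dedieu, G. Malajovich, and M. Shub, Adaptive step-size selection for homotopy methods to solve polynomial equations, *IMA J. Numer. Anal.* **33** (2013), 1–29.
5. N. Doikov, E. M. Chayti, and M. Jaggi, Second-order optimization with lazy Hessians, *in* "Proc. 40th International Conference on Machine Learning," 2023.
6. J. D. Hauenstein and A. C. Liddell, Jr., Certified predictor-corrector tracking for Newton homotopies, *J. Symbolic Comput.* **74** (2016), 239–254.
7. M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis, Exponential lower bounds for finding Brouwer fixed points, *J. Complexity* **5** (1989), 379–416.
8. D. A. Knoll and D. E. Keyes, Jacobian-free Newton–Krylov methods: A survey of approaches and applications, *J. Comput. Phys.* **193** (2004), 357–397.
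9. K. Lee, A posteriori certification of homotopy paths, arXiv:2612.45168.
10. A. S. Nemirovsky, Information-based complexity of linear operator equations, *J. Complexity* **8** (1992), 153–175.
11. V. Y. Pan, "Structured Matrices and Polynomials: Unified Superfast Algorithms," Birkhäuser, Boston, 2001.
12. V. E. Shamanskii, A modification of Newton's method, *Ukrainian Math. J.* **19** (1967), 118–122.
13. M. Shub, Complexity of Bezout's theorem VI: Geodesics in the condition (number) metric, *Found. Comput. Math.* **9** (2009), 171–178.
14. S. Ulm, On iterative methods with successive approximation of the inverse operator, *Izv. Akad. Nauk Est. SSR* **16** (1967), 403–411.
15. A. Vladu, Interior point methods with a gradient oracle, arXiv:2304.04550.
16. J.-C. Yakoubsohn, Contraction, robustness, and numerical path-following using secant maps, *J. Complexity* **16** (2000), 286–310.
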